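# Sequential Search Against Evolving Taxonomies

Claude

*Autonomous unpublished manuscript*

## Abstract

People return to the same catalog many times, and what they look for changes. We study repeated interactive search with an arbitrary pool of yes-or-no questions and an arbitrary sequence of targets. The benchmark is a taxonomic tree that knows all future targets and is edited between searches, paying for its questions and its edits. We show that such foresight gives an essentially quadratic advantage and no more. For every pool, a deterministic online algorithm keeps the sum of the square roots of its search lengths within a polylogarithmic factor of the benchmark's cost. The algorithm is also $\tilde O(\sqrt D)$-competitive, where $D$ is the optimal worst-case search length, while standard expert algorithms give $\tilde O(D)$. Both guarantees are optimal up to logarithmic factors, even for randomized algorithms and catalogs with two attributes. The results extend from identification to general query problems in which the input is revealed after each episode.

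## 1. Introduction

A content discovery system guides its user through a tree of questions. The best tree depends on the user, and it does not stay the best for long. Someone who searched for documentaries last month may want westerns today. An editor who knew this in advance would keep adjusting the tree, promoting one category, splitting another, and moving a few titles toward the root. It is natural to ask how close a learning system can get to this editor.

Wen, Kveton, Eriksson and Bhamidipati (2013) formulated the stationary version of the problem. They draw targets i.i.d. from an unknown distribution and bound the regret relative to the best fixed tree. They suggest that their approach should adapt to time-varying preferences, but give no guarantee for that case. Two special pools encourage optimism. For lists (Sleator & Tarjan, 1985a) and for comparisons (Blum et al., 2003), online search costs only a constant factor more than the best offline self-adjusting structure.

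In this work, we determine what is possible for general pools. First, **foresight is worth at most a square**. If the editor pays $c$ per episode on average, our algorithm finishes 99% of its searches within $\tilde O(c^2)$ questions. So whenever the editor has polylogarithmic cost, almost all online searches have polylogarithmic length. Second, **the algorithm is $\tilde O(\sqrt D)$-competitive** in the total number of questions. Third, **neither exponent can be improved**. In particular, the positive results for lists and comparisons fail by a polynomial factor when items have one numerical and one categorical attribute.

The main obstacle is that a long search may teach the system very little. Spending $L$ questions can yield only $\log L$ bits, while the editor can introduce a new bit with each edit. Learning the editor's tree is therefore too expensive. Our main technical result is that a much shorter description of the editor suffices to predict which items lie within depth $L$.

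As in Wen et al. (2013), the online system pays only for questions. As in the search-optimality theorem of Blum et al. (2003), our algorithm takes exponential time. The lower bound holds regardless of running time.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 presents the algorithm, Section 5 analyzes it, and Section 6 proves the lower bound. Section 7 concludes.

## 2. Problem Setup and Notation

Let $\mathcal I$ be a set of $M\ge2$ *items*. Let $\mathcal Q$ be a pool of *questions* $q:\mathcal I\to\{0,1\}$ that distinguishes every two items. A *literal* is a set $q^{-1}(0)$ or $q^{-1}(1)$. In episode $t$, the system asks questions about a hidden *target* $i_t$ until the *version space*, the set of items consistent with the answers, is a singleton. We write $N_t$ for the number of questions asked. The target sequence is arbitrary and fixed in advance.

A *tree* is a decision tree over $\mathcal Q$ that identifies every item and never asks a question whose answer is already implied. By a *node* we mean an internal node. The items that reach a node form its *cluster*, and its question divides the cluster into two *sides*. We identify a node with the unordered pair of its sides, and a tree with its set of nodes. Let $N(T,i)$ be the number of nodes on the search path of $i$ in $T$, and let

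$$D=\min_T\max_i N(T,i)\le\min\{M-1,|\mathcal Q|\}.$$

**Definition 1.** An *edit* replaces a tree $T$ by a different tree $T'$. Its *size* is $k=\max\{|T\setminus T'|,|T'\setminus T|\}$ and its cost is $k^2$. A *schedule* consists of an initial tree and any finite number of edits between episodes, all chosen with knowledge of the targets. If $T_t$ is its tree in episode $t$, its *access cost* and *edit cost* are

$$A=\sum_t N(T_t,i_t),\qquad R=(\text{number of nodes of the initial tree})+\sum_{\text{edits}}k^2 .$$

Every operation on a bounded number of nodes has constant cost. Examples are the *rotation* $(U,(V,W))\to(V,(U,W))$, which has size 2, and the exchange of two consecutive tests in incremental tree induction (Utgoff, 1989), which has size at most 3. Linear pricing of large edits would be too generous. Already for lists, it gives offline cost $O(\log M)$ per episode against online cost $\Omega(M)$ (Martínez & Roura, 2000; Munro, 2000).

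Logarithms are in base 2. The symbol $C$ denotes absolute constants, which may differ between occurrences. We put $\Lambda=\log(M|\mathcal Q|)$, and $\tilde O$ hides powers of $\Lambda$ unless stated otherwise.

## 3. Related Work

For known preferences $\pi$, the standard search method is greedy *generalized binary search* (Dasgupta, 2005; Golovin & Krause, 2011). We denote it by $\texttt{GBS}(\pi)$. It always asks a question that maximizes the $\pi$-weight of the lighter side of the version space. Wen et al. (2013) run it on a Dirichlet posterior mean. We keep this search procedure and change the belief. Lemma 1 is a weighted form of the usual halving analysis (Hegedüs, 1995; Dasgupta, 2005).

Our benchmark comes from dynamic optimality (Sleator & Tarjan, 1985a,b). The closest result is the *dynamic search-optimality* theorem of Blum et al. (2003) for binary search trees, where online restructuring is also free. They encode the offline algorithm in a number of bits proportional to its cost and search according to a mixture over encodings. We borrow this mixture idea. Their analysis uses the fact that comparisons find an item of probability $p$ in $O(1+\log(1/p))$ steps, which is false for general pools.

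Competitive algorithms that also pay for restructuring are known for binary search trees (Demaine et al., 2007; Chmel et al., 2026), search trees on trees (Bose et al., 2020), and min-sum set cover (Fotakis et al., 2020). They rely on the structure of those problems. Fredman (2011) and Munro et al. (2019) prove online-offline separations, of at most logarithmic size, for unordered trees. Like their construction, ours converts between row and column arrangements of a grid.

For arbitrary pools, the best guarantee that we know of comes from treating schedules as experts (Littlestone & Warmuth, 1994; Freund & Schapire, 1997; Herbster & Warmuth, 1998). It gives cost $A+\sqrt{DRA}+DR$, up to logarithmic factors in the last two terms. This is no better than $D$-competitive, which a fixed tree already is. We replace the term $DR$ by $\sqrt D\,R$.

Our proofs use two known tools, both proved below in the form that we need. They are the weighted majority bound of Littlestone & Warmuth (1994) and the path-reversal argument for orienting sparse graphs of Brodal & Fagerberg (1999).

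## 4. Dynamic Bayesian Search

Our algorithm, *Dynamic Bayesian Search* (`DBS`), does not estimate the editor's tree. For each scale $L$, it maintains a belief about which items are currently within depth $L$.

### 4.1. Sketches

A set $F\subseteq\mathcal I$ is *$L$-shallow* if some tree $T$ has $N(T,i)\le L$ for all $i\in F$. Fix a block of episodes $1,\dots,n$.

**Definition 2.** A *sketch* is a list of at most $n$ *lines*. Each line defines a set as the intersection of two operands, each of which is $\mathcal I$, a literal, or the set of an earlier line. Each line also has a *window*, a possibly empty interval of episodes. Let $X(t)$ be the union of the sets whose windows contain $t$. The *prediction* of the sketch at scale $L$ is $F_t=\mathcal I\setminus X(t)$ if this set is $L$-shallow, and $F_t=\emptyset$ otherwise.

A sketch therefore lists conjunctions that it expects not to be requested, and says when. There are at most $Z=(2|\mathcal Q|+n+1)^2(n+1)^2$ choices for each line. A sketch with $\sigma$ lines receives the prior weight $(2Z)^{-\sigma}$, so the weights sum to at most 2.

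### 4.2. Algorithm `DBS`

Let $j^*=\lceil\log D\rceil$. The algorithm keeps a separate copy of the weights for each scale $2^j$ with $0\le j<j^*$.

> **Algorithm 1** `DBS`$(\mathcal I,\mathcal Q)$
>
> Divide time into blocks of $n=M^2$ episodes. At the start of each block, reset all weights to the prior.
>
> **for** each episode $t$ of the block **do**
>
> 1. For $j<j^*$, let $S_t^j$ be the set of items that are predicted at scale $2^j$ by more than half of the weight of that scale. Let $S_t^{j^*}=\mathcal I$.
> 2. Define the *level* $j_t(i)=\min\{j:i\in S^j_t\}$ and the preferences $\pi_t(i)\propto M^{-j_t(i)}$.
> 3. Find $i_t$ by $\texttt{GBS}(\pi_t)$.
> 4. For each $j$ with $i_t\notin S_t^j$, record a *mistake* at scale $2^j$. At that scale, halve the weight of every sketch with $i_t\notin F_t$.
>
> **end for**

The next two lemmas reduce the analysis to the existence of good short sketches.

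**Lemma 1.** *In every episode, $N_t\le C\Lambda^2\,2^{j_t(i_t)}$.*

*Proof.* We use the unnormalized weights $\pi(i)=M^{-j_t(i)}$. Consider a version space $U$ with $|U|\ge2$. Let $j$ be its least level and $V\subseteq S^j_t$ its items of that level. Put $L=2^j$ and $w=M^{-j}$. Then $\pi(U\setminus V)<w$. By averaging over sketches, some $L$-shallow set $W\subseteq V$ has $|W|>|V|/2$. For $j=j^*$ we take $W=V$.

Suppose that $|V|\ge2$, so $|W|\ge2$. In a tree that witnesses the shallowness of $W$, always descend to a side with at least half of the remaining items of $W$. This discards $|W|-1$ items in at most $L$ steps. So some question has at least $(|W|-1)/L\ge|V|/(4L)$ items of $V$ on each side. Since $\pi(U)\le2|V|w$, the question of `GBS` multiplies $\pi(U)$ by at most $1-1/(8L)$. As $w\le\pi(U)\le Mw$, this case occurs $O(L\log M)$ times for each $j$.

Now suppose that $V=\{y\}$. At most $L$ questions separate $y$ from all other items. One of them separates it from at least a $1/L$ fraction of the weight of $U\setminus\{y\}$. The lighter side of every question is the side without $y$. So the question of `GBS` either eliminates $y$, which increases the least level, or multiplies $\pi(U\setminus\{y\})$ by at most $1-1/L$. This weight lies in $[M^{-j^*},1]$, so this case occurs $O(L(j^*+1)\log M)$ times for each $j$.

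The least level never exceeds $j_t(i_t)$. Summing over $j$ proves the claim. □

**Lemma 2.** *Let $B$ be the set of mistakes at one scale in one block. If a sketch with $\sigma$ lines has $i_t\notin F_t$ in exactly $e$ episodes of $B$, then $|B|\le2.5\,(1+\sigma\log(2Z)+e)$.*

*Proof.* Each mistake halves at least half of the total weight. Hence $(2Z)^{-\sigma}2^{-e}\le2\,(3/4)^{|B|}$. □

## 5. Analysis

Our main result is the following.

**Theorem 1.** *For every question pool, every target sequence, and every schedule with costs $A$ and $R$, Algorithm `DBS` satisfies*

$$\sum_t\sqrt{N_t}\le C\Lambda^5(A+R),\tag{1}$$

$$\sum_tN_t\le C\Lambda^5\Big(A+\sqrt{DR(A+R)}\Big).\tag{2}$$

By (2), `DBS` is $O(\Lambda^5\sqrt D)$-competitive with the minimum of $A+R$. By (1) and Markov's inequality, if a schedule pays $c$ per episode on average, then all but an $\varepsilon$ fraction of the searches take $O(\Lambda^{10}c^2/\varepsilon^2)$ questions.

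The idea of the proof is as follows. We choose about $R/L$ nodes of the schedule, called anchors, so that every deep item lies below one. The sketch describes each anchor by a conjunction. We add literals to these conjunctions only when a few lines exclude many targets at once. Suppose that $u$ targets remain unexcluded. Two of them that belong to the same anchor must usually pass each other on the path above it, because each is near the root when it is requested. This gives about $u^2L/R$ passes. Since no cheap improvement of the sketch is left, an edit performs few passes on average. So $u^2L/R$ is at most about $A+R$.

In Sections 5.1 and 5.2, we fix a schedule for at most $n$ episodes and put

$$\lambda=\log(4n|\mathcal Q|R).$$

Note that $\log(2Z)\le4\lambda$, that $D\le R$, and that the number of episodes is at most $A$.

### 5.1. Compressing a Schedule

**Lemma 3.** *Let $L,K\ge1$ be integers and let $B$ be any set of episodes. There is a list of at most*

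$$\frac{4\lambda R}{L}+\frac{2\lambda|B|}{K}$$

*lines whose prediction at scale $L$ contains $i_t$ in all but at most*

$$\frac{4\lambda A}{L}+8K\lambda\sqrt{\frac{R(A+R)}{L}}$$

*episodes of $B$.*

*Proof.* We consider all trees of the schedule, including those between two consecutive edits. A node that is removed and later recreated counts as a new node. Each node is then present during one interval of time, and there are at most $R$ nodes in total.

**Anchors.** Declare each node an *anchor* independently with probability $\min\{1,\lambda/L\}$. Each of the following statements fails with probability at most $1/4$.

- (a) For every episode $t$, each item $i$ with $N(T_t,i)>L$ has an anchor on its search path in $T_t$.
- (b) The number $G$ of anchors is at most $4\lambda R/L$.
- (c) At most $4\lambda A/L$ episodes $t$ have an anchor on the search path of $i_t$ in $T_t$.

For (a), there are at most $nR$ pairs of an episode and a path of $L$ nodes from the root. Each such path has no anchor with probability at most $e^{-\lambda}\le1/(4nR)$. Statements (b) and (c) follow from Markov's inequality. Fix anchors that satisfy all three, and let $B'$ be $B$ without the episodes in (c).

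For an anchor $g$, let $C_g$ be its cluster and $W_g$ the interval of episodes in which it is present. We construct a conjunction $X_g\supseteq C_g$, initially $\mathcal I$. At the end, one line per anchor outputs $X_g$ with window $W_g$. All other lines have empty windows. By (a), $X(t)$ contains every item of depth more than $L$ in $T_t$. Its complement is therefore $L$-shallow, and the prediction is always $F_t=\mathcal I\setminus X(t)$.

**Wires.** A *wire* is a pair $(t,g)$ with $t\in B'\cap W_g$ and $i_t\in X_g$. An episode of $B'$ has $i_t\in F_t$ exactly when it has no wires. If episode $t$ has $d_t\ge1$ wires, each of them has weight $1/d_t$.

Every wire $(t,g)$ has $i_t\notin C_g$, because $t\in B'$. So in each tree in which $g$ is present, exactly one proper ancestor of $g$ has $i_t$ on one side and $C_g$ on the other. We call this node the *seat* of the wire. The seat is defined during the whole life of $g$, both before and after episode $t$.

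For each tree $T$ of the schedule, define a weighted bipartite multigraph $H_T$. Its left vertices are the anchors present in $T$. Its right vertices are separate copies of all nodes of $T$. Each wire of a present anchor is an edge between that anchor and its seat. We call $H_T$ *sparse* if every set of $r$ vertices spans edges of total weight at most $Kr$.

**Refinement.** Suppose that some $H_T$ is not sparse. Take left vertices $\Gamma$ and right vertices $P$ that span weight more than $K(|\Gamma|+|P|)$. For each $g\in\Gamma$ and each proper ancestor $v\in P$ of $g$, intersect $X_g$ with the literal of the question at $v$ that contains $C_g$. This preserves $X_g\supseteq C_g$, creates no wires, and destroys every wire between $\Gamma$ and $P$.

The whole step needs at most $2|P|+|\Gamma|$ lines. Going down the tree, define one line for each side of each $v\in P$. This line intersects the literal of that side with the line of the appropriate side of the nearest proper ancestor of $v$ in $P$, or with $\mathcal I$ if there is none. Each $X_g$ then needs to be intersected with at most one of these lines.

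Recompute the weights and repeat until all graphs $H_T$ are sparse. To count the lines, consider

$$\Phi=\sum_{t\in B'}\Big(1+\frac12+\dots+\frac1{d_t}\Big).$$

Initially $\Phi\le|B|(1+\ln R)\le\lambda|B|$. Destroying $a$ of the $d_t$ wires of episode $t$ decreases $\Phi$ by at least $a/d_t$, which is their weight. So a refinement decreases $\Phi$ by at least $K(|\Gamma|+|P|)$, and all refinements together use at most $2\lambda|B|/K$ lines. Adding the $G$ output lines gives the claimed length.

**Remaining errors.** Let $u$ be the number of episodes that still have a wire, and let $m_g$ be the total weight of the wires of $g$. Then $u=\sum_gm_g$. By the Cauchy–Schwarz inequality, (b), and Lemma 4 below,

$$u^2\le G\sum_gm_g^2\le\frac{4\lambda R}{L}\cdot16K^2\lambda(A+R).$$

Together with (c), this proves the lemma. □

### 5.2. Counting Passes

**Lemma 4.** *If all graphs $H_T$ are sparse, then $\sum_gm_g^2\le16K^2\lambda(A+R)$.*

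*Proof.* Let $\nu$ be a common multiple of the nonzero $d_t$. Replace each wire of episode $t$ by $\nu/d_t$ parallel unweighted edges, called *strands*, and put $\Delta=K\nu$. There are $u\nu$ strands in total. In each $H_T$, any $r$ vertices span at most $\Delta r$ strands. We bound the number $\nu^2\sum_gm_g^2$ of ordered pairs of strands with a common anchor.

**Ownership.** As the schedule runs, we let each strand of the current graph be *owned* by one of its two endpoints, so that no vertex owns more than $2\Delta$ strands. A vertex that owns $2\Delta$ strands is *full*.

An unowned strand is *placed* as follows. Let $v$ be one of its endpoints. Let $V_r$ be the set of vertices reachable from $v$ in at most $r$ steps, where a step follows a strand from its owner to its other endpoint. If all of $V_r$ is full, then $V_{r+1}$ spans at least $2\Delta|V_r|$ strands, and so $|V_{r+1}|\ge2|V_r|$. The graph has at most $2R\le2^{\lambda-1}$ vertices. Hence a vertex that is not full is reachable in at most $\lambda-1$ steps. Along a shortest path to it, starting from the far end, assign each strand to its other endpoint. Then assign the unowned strand to $v$. This takes at most $\lambda$ assignments and never violates the capacity.

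We start by placing the strands of the initial graph. After an edit of size $k$, the strands of removed anchors disappear. A seat that survives the edit remains the seat, because its sides are unchanged. Strands owned by their anchors or by surviving seats keep their owners. We place all other strands one at a time. These are the strands of new anchors and at most $2\Delta k$ strands that were owned by removed seats. So the total number of assignments is at most

$$\lambda(u\nu+2\Delta R).\tag{3}$$

Now consider an ordered pair $(s,s')$ of strands with anchor $g$, from episodes $t$ and $t'$. We distinguish pairs that are charged to searches from pairs that are charged to edits.

**Pairs charged to searches.** Suppose that in $T_t$ the seat of $s'$ is on the search path of $i_t$, or that in $T_{t'}$ the seat of $s$ is on the search path of $i_{t'}$. This includes all pairs with $t=t'$. By sparsity, at most $\Delta(N(T_t,i_t)+1)\le2\Delta N(T_t,i_t)$ strands of $g$ are seated on the search path of $i_t$ in $T_t$. Each episode has at most $\nu$ strands. So there are at most $4\nu\Delta A$ such pairs.

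**Pairs charged to edits.** Consider any other pair. Both seats always lie on the path from the root to $g$. In $T_t$, the seat of $s$ and all its ancestors are on the search path of $i_t$, and the seat of $s'$ is not. So $s$ is seated strictly above $s'$ in $T_t$. By symmetry, $s'$ is seated strictly above $s$ in $T_{t'}$. Hence some edit that $g$ survives changes the truth of the statement "$s$ is seated strictly above $s'$".

This statement holds exactly when $i_{t'}$ lies in the side of the seat of $s$ that contains $C_g$. It also holds exactly when $i_t$ lies outside the cluster of the seat of $s'$. Either seat thus determines it, so the edit removes both seats. Just before this edit, there are two possibilities.

- *One of the two strands is owned by its seat.* If the edit has size $k$, there are at most $2\Delta k$ choices for that strand. The other strand joins the same anchor to a removed node, so by sparsity there are at most $\Delta(k+1)\le2\Delta k$ choices for it. Over all edits, this gives at most $8\Delta^2R$ ordered pairs.
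- *Both strands are owned by $g$.* Charge the pair to the most recent assignment of either strand. At that time, $g$ already owned the other one. So each assignment is charged for at most $4\Delta$ ordered pairs. By (3), there are at most $4\Delta\lambda(u\nu+2\Delta R)$ such pairs.

Adding the three counts and dividing by $\nu^2$ gives

$$\sum_gm_g^2\le4KA+8K^2R+4K\lambda u+8K^2\lambda R.$$

The claim follows because $u\le A$ and $K,\lambda\ge1$. □

### 5.3. Proof of Theorem 1

We first consider one block, with $A$, $R$ and $\lambda$ referring to a schedule for that block. Let $B_j$ be the set of mistakes at scale $L=2^j<D$. Apply Lemma 3 with $B=B_j$ and $K=\lceil40\lambda^2\rceil$.

If $4\lambda R/L>n/2$, then $|B_j|\le n\le8\lambda R/L$. Otherwise, the list has at most $n$ lines and is a sketch. It depends on $B_j$, which is harmless because Lemma 2 holds for all sketches simultaneously. We obtain

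$$|B_j|\le2.5\left(1+4\lambda\Big(\frac{4\lambda R}{L}+\frac{2\lambda|B_j|}{K}\Big)+\frac{4\lambda A}{L}+8K\lambda\sqrt{\frac{R(A+R)}{L}}\right).$$

The coefficient of $|B_j|$ on the right is at most $1/2$. Since $1\le L\le R$, in both cases

$$|B_j|\le C\left(\frac{\lambda A}{2^j}+\lambda^3\sqrt{\frac{R(A+R)}{2^j}}\right).$$

Episode $t$ is a mistake at every scale $2^j$ with $j<j_t(i_t)$. Also $j^*\le\lambda$. Therefore

$$\sum_t2^{j_t(i_t)/2}\le A+\sum_{j<j^*}2^{j/2}|B_j|\le C\lambda^4(A+R),\tag{4}$$

$$\sum_t2^{j_t(i_t)}\le A+\sum_{j<j^*}2^j|B_j|\le C\lambda^3\Big(A+\sqrt{DR(A+R)}\Big).\tag{5}$$

If $R\le M^3$, then $\lambda=O(\Lambda)$ because $n=M^2$, and Lemma 1 gives (1) and (2) for the block. If $R>M^3$, both bounds are trivial, because `GBS` asks fewer than $M$ questions per episode.

It remains to sum over blocks. Let $A$ and $R$ now be the costs of the whole schedule. It induces a schedule for block $b$ with access cost $A_b$ and edit cost $R_b=M-1+E_b$, where $\sum_bA_b=A$ and $M-1+\sum_bE_b\le R$. A complete block has $A_b\ge M^2\ge DM$. So it satisfies $A_b+R_b\le2(A_b+E_b)$ and $DR_b\le A_b+DE_b$, and hence

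$$\sqrt{DR_b(A_b+R_b)}\le\sqrt2\,(A_b+E_b)+\sqrt{2DE_b(A_b+E_b)}.$$

By the Cauchy–Schwarz inequality, $\sum_b\sqrt{E_b(A_b+E_b)}\le\sqrt{R(A+R)}$. At most one block is incomplete, and it has $A_b\le A$ and $R_b\le R$. Summing the bounds of the blocks, and using $R\le\sqrt{DR(A+R)}$, proves (1) and (2). □

### 5.4. Regret

If the budgets of the schedule are known, the factor in front of $A$ can be made exactly one. This gives a regret bound for changing preferences with no distributional assumption.

**Corollary 1.** *Given integers $\bar A,\bar R\ge1$, there is a randomized algorithm such that, for every target sequence and every schedule with $A\le\bar A$ and $R\le\bar R$,*

$$\mathbb E\sum_tN_t-A\le C\log^5(\bar AM|\mathcal Q|)\sqrt{D\bar R(\bar A+\bar R)}.$$

*Proof.* If $\bar A\le D\bar R$, then $A\le\sqrt{D\bar R\bar A}$, and (2) suffices. Otherwise we use schedules as experts, in three steps.

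First, we bound their losses. The *$j$-truncation* of a schedule abandons any search that is unfinished after $jD$ questions and runs a tree of depth $D$. Let $a_j$ be the number of episodes with $N(T_t,i_t)>jD$. Truncation increases the access cost by at most

$$D(a_j-a_{j+1})-Da_{j+2}\le D(a_j-2a_{j+2}).$$

Since $a_0\le\bar A$, this is nonpositive for some even $j\le2\lceil\log\bar A\rceil$. Our experts are all truncations in this range of all schedules with $\bar A$ episodes and edit cost at most $\bar R$. Their losses per episode are at most $\beta=O(D\log(2\bar A))$, and one of them has total loss at most $A$.

Second, we count them. An edit is specified by its time, its removed nodes, and its new nodes in bottom-up order. Each side of a new node is a singleton, the cluster of a retained node, or the cluster of an earlier new node. The initial tree is specified in the same way. So the number $E$ of experts satisfies $\ln E=O(\bar R\log(\bar AM))$.

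Third, Hedge (Freund & Schapire, 1997) has expected regret at most $\sqrt{2\beta\bar A\ln E}+\beta\ln E$ when losses lie in $[0,\beta]$ and $\bar A$ bounds the loss of the best expert. Every search reveals its target, and hence the losses of all experts. The claim follows because $D\bar R\le\sqrt{D\bar R\bar A}$. □

### 5.5. General Query Problems

In a *general query problem*, we are given a family of proper subsets of a finite set $\mathcal I$. An episode ends when the version space is contained in a member of the family, and the target is then revealed. Trees must meet this stopping rule at every leaf, and we assume that such a tree exists. The quantities $D$, $A$ and $R$ are defined as before. Examples include evaluating a Boolean function and diagnosing up to an equivalence class. Here $\mathcal I$ may be exponentially larger than the trees, so we want a bound that does not involve $M$.

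**Theorem 2.** *For every general query problem and every known horizon $n$, a randomized online algorithm satisfies (1) and (2) in expectation, with $\Lambda$ replaced by $\lambda=\log(4n|\mathcal Q|R)$.*

*Proof.* Run Algorithm 1 on a single block of length $n$. Lemmas 2–4 and inequalities (4) and (5) do not use that leaves are singletons, so they remain valid. We change only Step 3.

Put $r=j^*+1$. For $j=0,\dots,j^*-1$ in turn, draw $r$ independent sketches according to the weights of scale $2^j$. For each, run a tree that witnesses the shallowness of its prediction for at most $2^j$ questions. Stop as soon as the episode ends. If all these attempts fail, run a tree of depth $D$.

This procedure asks at most $(r+1)2^{j^*}$ questions. If the target has level $j<j^*$, it stops by the end of scale $2^j$ with probability at least $1-2^{-r}$, after at most $r2^{j+1}$ questions. So $\mathbb EN_t\le C\lambda\,2^{j_t(i_t)}$ in all cases. The levels do not depend on the random draws. The theorem follows from (4), (5) and Jensen's inequality. □

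## 6. Lower Bound

We now show that a simple catalog forces the square in Theorem 1. Let $L\ge4$ be a power of 4. An item is a pair $(x,c)$ of a *position* $x\in\{1,\dots,L^2\}$ and a *category* $c\in\{1,\dots,L\}$. For each dyadic interval $J$ of positions and each category $c$, the pool has the questions

- "Is the position in $J$?"
- "Is the position in $J$ and the category $c$?"

Then $M=L^3$, $|\mathcal Q|\le4M$, and $D\le L+2\log L$.

**Theorem 3.** *For every multiple $n$ of $L^2$, there is a random sequence of $n$ targets with the following properties.*

1. *Every online algorithm, possibly randomized, has $\mathbb EN_t\ge L/2$ and $\Pr(N_t\ge L/2)\ge1/2$ in every episode.*
2. *For every power of two $h\le L$, every realization has a schedule with*
$$A=O\big(n(h+\log L)\big),\qquad R=O\big(M+n(L/h+\log L)\big).$$
3. *Every realization has a schedule with $A=O(n\log L)$ and $R=O(M+n\sqrt L)$.*

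*Both schedules use only rotations.*

Take $h=\sqrt L$ and $n\ge M$. The schedule pays $O(\sqrt L)$ per episode, while every online algorithm pays $\Omega(L)$. So the competitive ratio is $\Omega(\sqrt D)$, whatever additive constant is allowed. Since $\Lambda=O(\log L)$, the power $1/2$ in (1) cannot be increased. Varying $h$ between $\sqrt L$ and $L/\log L$, and using part 3, shows that (2) is tight up to logarithmic factors for other proportions of $A$ and $R$ as well.

*Proof.* The sequence consists of rounds of $L^2$ episodes. Each round requests every position once, in increasing order, with independent uniformly random categories.

**Online cost.** Given the past, the target is uniform over the $L$ items at a known position. Every question is constant on these items or separates just one of them from the rest. So in any deterministic search, the $r$-th smallest of their search lengths is at least $\min\{r,L-1\}$. Conditioning on the random bits of the algorithm gives part 1.

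**Offline trees.** We write $\langle H_1,\dots,H_r\rangle$ for the list $(H_1,(H_2,(\dots,H_r)))$ of subtrees. Two adjacent entries can be swapped by at most one rotation. A *bag* is a nonempty set of items of one category, arranged as the dyadic tree of their positions with unary nodes suppressed. Its depth is at most $\kappa=2\log L$.

Every node that we construct has a side of one of three kinds: a single item, all items of its cluster with position in some $J$, or all items of its cluster with position in some $J$ and category $c$. So every node is realized by a question.

Each round starts from the list of the $L$ full bags. Fix the targets of the round. For a dyadic interval $J$, a *$J$-list* is a list of all items with position in $J$. Its first $|J|$ entries are the targets, each as a single leaf. They are followed by the other items, in one bag for each category that still has items.

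**Extracting the targets.** For each category in turn, move its bag up until only extracted targets precede it. This takes at most $L$ rotations. Then lift each target $z$ of the bag into the list by at most $\kappa$ rotations of the form

$$((z,V),W)\to(z,(V,W)).$$

The question that separated $(z,V)$ from $W$ also separates $V$ from $W$, and the remaining items still form a bag. After at most $L^2+L^2\kappa$ rotations, the tree is a $J$-list for the full interval.

**Halving a list.** Let $J_0$ and $J_1$ be the halves of $J$. We turn a $J$-list into a node whose children are a $J_0$-list and a $J_1$-list.

First, split each bag that meets both halves into two consecutive entries, using at most one rotation per bag. Then process the entries from the bottom, keeping the processed part in the form $(U_0,U_1)$, where $U_b$ is the list of the processed entries in $J_b$. An entry $H$ in $J_0$ is processed by the rotation

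$$(H,(U_0,U_1))\to(U_1,(H,U_0)),$$

and an entry in $J_1$ symmetrically. No rotation is needed while $U_0$ or $U_1$ is empty. If $H$ is a bag, then $U_0$ contains only bags of other categories, so the node $(H,U_0)$ is of the third kind. Halving takes at most $|J|+3L$ rotations.

**Serving the round.** Halve recursively until all intervals have length $h$. This takes at most $L^2\kappa+3L\cdot L^2/h$ rotations. Every target now has depth at most $\kappa+h$. Serve the round, and then undo all rotations. The number of rotations per episode is $O(\kappa+L/h)$, which proves part 2.

For part 3, take $h=\sqrt L$ and also move each target to the front of its list just before its episode. This adds $O(h)$ rotations per episode and reduces the depth of the target to at most $\kappa+1$. □

## 7. Conclusions and Discussion

In this work, we determined how well interactive search with arbitrary questions can follow a changing user. Against an editor who knows the future, the optimal competitive ratio over pools of depth $D$ is $\sqrt D$, up to factors polylogarithmic in the numbers of items and questions. The length of a typical search is at most roughly the square of the editor's average cost. The upper bounds are attained by ordinary greedy search with a suitable belief.

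The two proofs describe the same tradeoff. In the lower bound, the editor pays $L$ to create a long path and places $h$ targets at its top. Each target then costs $L/h$ in construction and $h$ in access or reordering, and the best choice is $h=\sqrt L$. In the upper bound, anchors count the long paths and passes count the reordering. Lemma 3 shows that an editor who shares this work among many more targets makes those targets predictable.

Three questions remain open. First, we do not know whether a ratio $\tilde O(D^{1-\varepsilon})$ is achievable in polynomial time for some $\varepsilon>0$. Second, we did not optimize the factor $\Lambda^5$. Third, lists and comparisons have constant ratios, while our two-attribute catalog has ratio $\Omega(\sqrt D)$. A parameter that determines the ratio of each individual pool is not known.
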